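# A Sharp Integrality Threshold for Cost-Aggregating Linear Programs for Planted Motif Finding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linear programming relaxations of the sum-of-pairs *motif finding problem* are often integral on real data, and the cost-aggregating relaxation of Kingsford, Zaslavsky and Singh appears to need few of its exponentially many constraints. We ask when this happens and which constraints are responsible. We study independently mutated copies of a random motif of length $\ell\to\infty$, planted in $p$ uniformly random sequences. Here $p$ is subexponential in $\ell$ and at least a constant depending on the alphabet and the mutation rate. We determine the exact exponent $R$ such that the relaxation is integral and locates the motif, up to a shift of $o(\ell)$, for sequences of length at most $e^{(R-\varepsilon)\ell}$, and fails for length at least $e^{(R+\varepsilon)\ell}$. Just above this threshold the integer program still locates the motif. The same threshold is reached by adding only two small families of constraints to the untightened aggregated program. For fixed $p$, omitting either family strictly lowers it.

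## 1 Introduction

Binding sites of a transcription factor resemble one another, and so they can be sought by choosing one short window from each of several DNA sequences so that the chosen windows are as similar as possible. When similarity is measured by the sum of pairwise Hamming distances, this is a minimum weight clique problem in a multipartite graph. It is NP-hard, but mathematical programming often solves it quickly.

Zaslavsky and Singh [14] gave an integer linear program with a variable for every pair of windows. Kingsford, Zaslavsky and Singh [11] made it smaller by merging pairs of equal cost into *bins*. This weakens the linear programming (LP) relaxation, and they showed that an exponential family of Hall-type constraints restores its strength. They also made two experimental observations. The relaxation was integral on all but 3 of the 34 instances they solved, and a few simple constraints always did the work of the whole family. We know of no probabilistic analysis of either observation.

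The standard random model for motif finding plants mutated copies of a string in random sequences [13]. Analyses of this model have asked when spurious motifs score as well as the planted one (e.g., [4, 10, 15]). Those results concern integral solutions and do not control fractional ones. LP recovery guarantees are known for other planted problems, including Hamiltonian cycles [2], bisections [7] and joint matchings [6], where the noise on different edges is independent. In motif finding the costs obey the triangle inequality and the windows overlap. The closest analogue of our question is in coding theory, where Bazzi and Audah [3] showed that redundant parity checks do not improve the LP decoding threshold under suitable conditions on the code.

We answer both questions in the planted model, for long motifs and a number of sequences that is at least a constant and at most subexponential. Three results are proved.

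1. The relaxation locates the motif until the sequences are so long that a typical window has a chance match, in each other sequence, as good as the match between two true sites. Just beyond that length it puts at most a $1/p+o(1)$ fraction of its weight on the motif, although the integer optimum is still the motif.
2. The same threshold is reached using only the single-bin constraints, imposed in both directions, and one balance equation for each cost and each pair of sequences.
3. For a fixed number of sequences, both the reversed single-bin constraints and the balance equations are needed. In particular, the constraint classes listed in [11, Sect. 5.2] fall short of the full relaxation on typical instances just below the threshold.

Our main step shows that a fractional solution must pay nearby for any unusually good chance matches that it uses. The idea of paying for a sparse bad set by expansion comes from LP decoding [8]. We handle overlapping windows with the shifting technique of [9]. The results are asymptotic, and the number of sequences required for the sharp threshold is large and not optimized.

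## 2 Formal Problem Specification

There are $p$ sequences of length $N+\ell-1$ over an alphabet of $q\ge2$ letters. A *window* is a run of $\ell$ consecutive positions, and $V_i$ is the set of $N$ windows of sequence $i$. The cost $w_{uv}$ is the Hamming distance between windows $u$ and $v$. A *clique* chooses one window from each $V_i$, and its weight is the sum of its $\binom p2$ costs.

Put $\nu=1-1/q$ and fix a mutation rate $\eta\in(0,\nu)$. Each sequence has one designated window, its *site*, with at least $\ell$ positions on either side. A consensus string of length $\ell$ is drawn uniformly. Independently, each letter of each site copies the consensus with probability $1-\eta$ and is otherwise uniform among the other letters. All remaining letters are independent and uniform. Two sites differ in a given column with probability
$$\mu=2\eta-\eta^2/\nu\in(0,\nu).$$

For $|h|<\ell$, the *site window* $(i,h)$ starts $h$ positions after the site of sequence $i$. We call $h$ its *offset*. All other windows are *background* windows, and they form the set $U$. The *aligned clique* of offset $h$ consists of $(1,h),\dots,(p,h)$. Let $W^*$ be the least weight of an aligned clique.

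Throughout, $q$ and $\eta$ are fixed, $\ell\to\infty$, and $2\le p\le e^{o(\ell)}$. We write *whp* for "with probability tending to 1". Define
$$I(x)=x\ln\frac x\nu+(1-x)\ln\frac{1-x}{1-\nu}\quad(0\le x\le\nu),\qquad I(x)=0\quad(\nu\le x\le1).$$
This function is convex and nonincreasing, and $I(0)=\ln q$. Let $\delta:(0,\ln q]\to[0,\nu)$ be its inverse. The threshold exponent will be
$$R=I(\mu).$$
For example, $q=4$ and $\eta=0.15$ give $\mu=0.27$ and $e^R\approx1.66$.

We use two standard estimates [5] for a binomial variable $Z$ with parameters $\ell$ and $\nu$. For $x\le\nu$, we have $\Pr[Z\le x\ell]\le e^{-\ell I(x)}$. For integers $0\le c\le\nu\ell$, we have $\Pr[Z=c]\ge e^{-\ell I(c/\ell)}/(\ell+1)$.

The *strength* of a pair of windows is $r(u,v)=I(w_{uv}/\ell)$. If $v$ is uniform and independent of $u$, then
$$\Pr[r(u,v)\ge t\mid u]\le e^{-t\ell}.\tag{1}$$
By convexity, pairs whose average strength is at most $t\in(0,\ln q]$ have average cost at least $\delta(t)\ell$.

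## 3 Linear Programming Relaxations

### 3.1 Original and aggregated relaxations

The relaxation LP1 of [14] minimizes $\sum_{\{u,v\}}w_{uv}X_{uv}$ over nonnegative variables, subject to
$$\sum_{u\in V_i}X_u=1\quad\text{for all } i,\qquad \sum_{u\in V_i}X_{uv}=X_v\quad\text{for all } i\text{ and }v\notin V_i .$$

The aggregated programs of [11] have a variable $Y_{ujc}$ for each *bin* $(u,j,c)$, where $u\notin V_j$ and some $v\in V_j$ has $w_{uv}=c$. Let $A_{ij}$ be the set of bins $(u,j,c)$ with $u\in V_i$, and let $A^c_{ij}$ be those of cost $c$. All of these programs extend the following one:
$$\begin{array}{ll}
\text{Minimize}&\sum_{i<j}\sum_{(u,j,c)\in A_{ij}}c\,Y_{ujc}\\[2pt]
\text{subject to}&\sum_{u\in V_i}X_u=1,\qquad\sum_cY_{ujc}=X_u,\qquad X,Y\ge0 .
\end{array}\tag{2}$$

Bins $(u,j,c)\in A_{ij}$ and $(v,i,c)\in A_{ji}$ are *compatible* if $w_{uv}=c$. For $Q\subseteq A_{ij}$, let $y(Q)$ be the sum of its variables, and let $\mathcal N(Q)$ be the set of bins compatible with a member of $Q$. The *Hall constraint* of $Q$ is
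$$y(Q)\le y(\mathcal N(Q)).$$
It is *forward* if $i<j$ and *backward* if $i>j$.

The integer program IP2 adds integrality and the forward constraints with $|Q|=1$ to (2). The tightened relaxation LP2 adds all forward Hall constraints to (2). Theorem 1 of [11] states that LP1 and LP2 have the same optimal value.

### 3.2 A smaller relaxation

Let LP3 be the relaxation of IP2 together with two further families:

* the backward Hall constraints with $|Q|=1$;
* the *balance equations* $y(A^c_{ij})=y(A^c_{ji})$ for all $i<j$ and all $c$.

Like IP2, it has $O(p^2N\ell)$ variables and constraints.

Every solution of LP2 is feasible for LP3. The forward constraints give $y(A_{ij}^c)\le y(A_{ji}^c)$, and both sides sum to 1 over $c$, so balance holds. The backward constraint for $(v,i,c)$ then follows from the forward constraint for $Q=A^c_{ij}\setminus\mathcal N(v,i,c)$.

An *arc* is an ordered pair $(u,v)$ of windows from different sequences, with *tail* $u$ and *head* $v$. Our lower bounds use only the following property.

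**Lemma 1.** *For every feasible solution of LP1, LP2 or LP3 there is a nonnegative function $f$ on arcs such that*
$$\sum_{v\in V_j}f(u,v)=X_u\quad(u\notin V_j),\qquad f(u,v)\le X_v,\qquad \text{objective value}=\tfrac12\sum_{(u,v)} f(u,v)\,w_{uv}.$$
*For LP1 we have $f(u,v)=X_{uv}$. For LP2 and LP3 we have $Y_{ujc}=\sum_{v\in V_j:\,w_{uv}=c}f(u,v)$.*

*Proof.* The claim for LP1 is immediate. Otherwise, for $u\in V_i$, $v\in V_j$ and $c=w_{uv}$, set
$$f(u,v)=\frac{Y_{ujc}\,Y_{vic}}{y(\mathcal N(u,j,c))}.$$
If the denominator is zero then so is $Y_{ujc}$, and we set $f(u,v)=0$. Summing over the $v$ at cost $c$ gives $Y_{ujc}$. The single-bin constraint gives $f(u,v)\le Y_{vic}\le X_v$. By balance, the arcs from $V_i$ to $V_j$ have the same total cost as those from $V_j$ to $V_i$. □

We call $f$ the *flow* of the solution. The *mass* of a set of arcs is its total flow. Averages over arcs are weighted by $f$, and a statement about an average is vacuous when the mass is zero.

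## 4 The Integrality Threshold

**Theorem 1.** *There are constants $p_0$ and $\kappa>0$, depending only on $q$ and $\eta$, such that the following statements hold whp in the model of Section 2, for every fixed $\varepsilon>0$.*

*(a) Suppose $p\ge p_0$ and $N\le e^{(R-\varepsilon)\ell}$. Then every optimal solution of LP1, LP2 or LP3 is a convex combination of aligned cliques of weight $W^*$, and these have offset $o(\ell)$. In particular, every optimal vertex is integral.*

*(b) Suppose $N\ge e^{(R+\varepsilon)\ell}$. Then all three relaxations have value at most $(1-\Omega(1))W^*$.*

*(c) Suppose $p\ge p_0$ and $(\ln N)/\ell\to\rho\in(R,R+\kappa]$. Then every minimum weight clique is aligned, and $W^*=(\mu+o(1))\binom p2\ell$. All three relaxations have the smaller value $(\delta(\rho)+o(1))\binom p2\ell$, and their optimal solutions put at most a $1/p+o(1)$ fraction of $\sum_uX_u$ on site windows.*

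We first fix the constants. Put $\alpha=\mu/2$. For $0<\theta<\nu$ let
$$z=\frac{(q-1)(1-\theta)}{\theta},\quad M=\frac{z+q-1}{q},\quad M_1=\frac{\sqrt z+q-1}{q},\quad J(\theta)=I(\theta)+\alpha\ln\frac{M}{M_1^2}.$$
Since $z>1$, we have $M_1^2<M$. Hence $J(\mu)>R$, and also $I(\alpha)>R$. By continuity we can choose $\kappa\in(0,R/4)$ so that, with $\theta=\delta(R-2\kappa)$,
$$\min\{J(\theta),I(\alpha)\}\ge R+11\kappa.\tag{3}$$
Then $\mu<\theta<\nu$ and $R+11\kappa\le\ln q$. Two windows are *close* if their cost is at most $\theta\ell$, or equivalently if their strength is at least $R-2\kappa$. Finally, set
$$K=\Big\lceil\frac{\ln q}{\kappa}\Big\rceil,\qquad D=K(K+1),\qquad H=K+2(D+K),$$
$$p_0=1+\max\Big\{(K+2)H,\ \Big\lceil\frac{4(D+1)}{\theta-\mu}\Big\rceil\Big\}.$$
Note that $K\ge11$.

### 4.1 Aligned solutions

Take two distinct site windows, and group their letters by position relative to the start of the site. There are at most $2\ell$ groups. They are independent, and each affects the cost by at most 2. The bounded differences inequality [12] therefore bounds the probability of a deviation $\xi\ell$ from the mean by $2e^{-\xi^2\ell/4}$. There are $e^{o(\ell)}$ pairs, so for each fixed $\xi>0$, whp all distinct site windows satisfy
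$$\frac{w_{(i,h)(j,h')}}{\ell}=\begin{cases}\mu+(\nu-\mu)|h|/\ell\ \pm\ \xi&\text{if }h=h',\\ \nu\pm\xi&\text{if }h\ne h'.\end{cases}\tag{4}$$
Consequently $W^*=(\mu+o(1))\binom p2\ell$, and the offsets attaining it are $o(\ell)$.

An arc is *aligned* if it joins site windows of the same offset. All other arcs are *stray*.

**Lemma 2.** *Fix $\sigma>0$. Whp, every solution of LP1, LP2 or LP3 whose stray arcs have average cost at least $(\mu+\sigma)\ell$ has value at least $W^*$. If equality holds, the solution is a convex combination of aligned cliques of weight $W^*$.*

*Proof.* Assume (4) with $\xi<\sigma/7$. Write $x_i(h)$ for the variable of $(i,h)$, and $\bar x(h)$ for its mean over $i$. Let $f_{ij}(h)$ and $w_{ij}(h)$ be the flow and cost of the arc from $(i,h)$ to $(j,h)$. Let $\bar w(h)$ be the mean of $w_{ij}(h)$ over $i\ne j$, and put $\bar w^*=\min_h\bar w(h)=W^*/\binom p2$.

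Let $\Delta$ be the mass of stray arcs, and put $\Delta_h=\sum_{i\ne j}(x_i(h)-f_{ij}(h))$. Then $\sum_h\Delta_h\le\Delta$. Fix $h$ and omit it from the notation. Since $f_{ij}\le\min\{x_i,x_j\}$, we have $\sum_{i\ne j}|x_i-x_j|\le2\Delta_h$. Therefore
$$\sum_{i\ne j}|f_{ij}-\bar x|\le\Delta_h+(p-1)\sum_i|x_i-\bar x|\le3\Delta_h .$$
The numbers $w_{ij}-\bar w$ sum to zero and have absolute value at most $2\xi\ell$, so
$$\sum_{i\ne j}f_{ij}(w_{ij}-\bar w)=\sum_{i\ne j}(f_{ij}-\bar x)(w_{ij}-\bar w)\ge-6\xi\ell\Delta_h.$$
The total mass of all arcs is $p(p-1)$, and $\bar w^*\le(\mu+\xi)\ell$. It follows that
$$2(\text{value}-W^*)=\sum_{(u,v)}f(u,v)(w_{uv}-\bar w^*)\ge(\sigma-7\xi)\ell\Delta+\sum_h(\bar w(h)-\bar w^*)\sum_{i\ne j}f_{ij}(h).$$
The right side is nonnegative. If it vanishes, then $\Delta=0$, so $f_{ij}(h)=x_i(h)=x_j(h)$ for all $i,j,h$, and only optimal offsets are used. By Lemma 1 the flow determines the solution, which is thus the claimed convex combination. □

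### 4.2 Diffuse solutions

**Lemma 3.** *Fix $t\in(0,\ln q)$ and $\varepsilon>0$, and suppose $N\ge e^{(t+\varepsilon)\ell}$. Select in advance $n=\lfloor N/(2\ell)\rfloor$ disjoint background windows in each sequence. Let $c_0=\lceil\delta(t)\ell\rceil$, and let $\phi$ be the probability that two independent uniform windows have cost $c_0$. Then $n\phi\ge N^{\Omega(1)}$, and whp:*

*(i) every selected window is at cost $c_0$ from $(1\pm1/\ell)n\phi$ selected windows of each other sequence;*

*(ii) LP1 has value at most $\binom p2(c_0+2)$.*

*Proof.* We have $\phi\ge e^{-t\ell}/(\ell+1)$, which gives the bound on $n\phi$. Each count in (i) is binomial with mean $n\phi$. By Chernoff's bound it leaves the stated range with probability at most $2e^{-n\phi/(3\ell^2)}$, and there are at most $p^2n$ counts.

For (ii), set $X_u=1/n$ on selected windows and $X_{uv}=1/((1+1/\ell)n^2\phi)$ on selected pairs of cost $c_0$. By (i), no marginal is exceeded. For each pair of sequences, the unassigned weight is the same on both sides and is at most $2/\ell$. Coupling it arbitrarily costs at most 2. □

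### 4.3 Proof of the threshold

The remaining ingredient is the following lemma, which is proved in Section 5. Its main assertion is (iv).

**Lemma 4.** *Fix $\rho$ with $|\rho-R|\le\kappa$ and fix $\xi>0$. Suppose $N\le e^{(\rho+o(1))\ell}$ and $p\ge p_0$. Whp:*

*(i) every arc between a site window and a background window has strength less than $\rho+\xi$;*

*(ii) every background window is close to at most one site window of the other sequences;*

*(iii) any $k\le p_0$ background windows from distinct sequences contain at most $Dk$ close pairs;*

*(iv) in every flow, the arcs with tail in $U$ have average strength at most $\rho+\xi$.*

*Proof of Theorem 1.* For (a), we may assume $\varepsilon\le\kappa$. Apply Lemma 4 with $\rho=R-\varepsilon$ and $\xi=\varepsilon/2$, and define $\sigma>0$ by $\mu+\sigma=\delta(R-\varepsilon/2)$. By (iv), arcs with tail in $U$ have average cost at least $(\mu+\sigma)\ell$. Every other stray arc costs at least this much, by (i) and (4). Lemma 2 now gives (a).

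For (b), apply Lemma 3 with any fixed $t$ satisfying $R<t<\min\{R+\varepsilon,\ln q\}$. Then $\delta(t)<\mu$, and the values of LP2 and LP3 are at most that of LP1.

For (c), first consider a clique with $k$ background windows. These windows contain at most $Dk(p-1)/(p_0-1)$ close pairs. For $k\le p_0$ this follows from (iii), and for $k>p_0$ it follows by averaging (iii) over subsets of size $p_0$. By (ii) and (4), there are at most $2k$ other close stray arcs. The clique has at least $k(p-1)$ stray arcs, so the fraction of them that are close is at most $(2D+2)/(p_0-1)\le(\theta-\mu)/2$. Hence
$$\text{the stray arcs of every clique have average cost at least }\tfrac12(\theta+\mu)\ell.\tag{5}$$
By Lemma 2, every minimum weight clique is aligned.

Now consider any feasible solution, and let $x$ be the total weight of its site windows. The arcs leaving site windows have mass $(p-1)x$. By (ii) and $f(u,v)\le X_v$, those that are close and end in $U$ have mass at most $p-x$. All the others cost at least $(\mu-\xi)\ell$, and their mass is at least $p(x-1)$. Together with (i) and (iv), this gives, for all small fixed $\xi$,
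$$\frac{2\cdot\text{value}}{\ell}\ge p(p-1)\,\delta(\rho+\xi)+p\max\{x-1,0\}\,\big(\mu-\xi-\delta(\rho+\xi)\big).$$
For an optimal solution, Lemma 3 bounds the left side by $p(p-1)(\delta(\rho-\xi)+3/\ell)$. Since $\xi$ is arbitrary and $\mu>\delta(\rho)$, we obtain the stated value and $x\le1+o(p)$. □

### 4.4 Sequences without a motif, and few sequences

With enough sequences, random background alone does not give an integral relaxation.

**Corollary 1.** *Let the sequences be independent and uniform, with no sites, and let $(\ln N)/\ell\to\rho\in(0,\ln q)$. Suppose $p\le e^{o(\ell)}$ is at least a constant depending on $q$ and $\rho$. Whp, LP1, LP2 and LP3 have value $(\delta(\rho)+o(1))\binom p2\ell$, and every clique is heavier by a factor $1+\Omega(1)$.*

*Proof.* Choose $\eta$ so that $R=\rho$, and use the corresponding constants. The proofs of Lemma 3 and of Lemma 4(iii),(iv) apply unchanged when every window is a background window. Lemma 3 and Lemma 4(iv) give the value. All arcs are stray, so (5) bounds the weight of every clique. □

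For arbitrary $p$, a star bound of the kind used in [1, 14] determines the threshold exponent to within a factor $1-1/p$.

**Proposition 1.** *For every $p$ with $2\le p\le e^{o(\ell)}$ and every fixed $\varepsilon>0$, the conclusion of Theorem 1(a) holds whp if $N\le e^{((1-1/p)R-\varepsilon)\ell}$.*

*Proof.* Put $\rho=(1-1/p)R-\varepsilon$ and $\xi=\varepsilon/4$. By (1) and a union bound, whp all arcs between site and background windows have strength less than $\rho+\xi$.

For $u\in U$ and each other sequence $j$, let $r_j$ be the larger of $\rho+\xi$ and $\max_{v\in U\cap V_j}r(u,v)$. Given $u$, the $r_j$ are independent. By (1),
$$\mathbb E\,e^{\ell r_j}\le e^{(\rho+\xi)\ell}+N(1+\ell\ln q)\le2e^{(\rho+\xi)\ell}.$$
Thus the probability that some $u$ has $\sum_jr_j\ge p\rho+2(p-1)\xi$ is at most $p(2e^{-\xi\ell})^{p-1}=o(1)$. So whp, in every flow, the arcs with tail in $U$ have average strength at most $p\rho/(p-1)+2\xi\le R-\varepsilon/2$. We conclude as in Theorem 1(a). □

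## 5 Flows on the Background

This section proves Lemma 4 under its stated hypotheses. By (3), both $J(\theta)$ and $I(\alpha)$ are at least $\rho+10\kappa$. Also, every pair of strength at least $\rho-\kappa$ is close.

### 5.1 Matching two targets

For strings $a,b$ of length $\ell$ and an integer $h$, define the *misfit*
$$\mathrm{mis}_h(a,b)=\ell-\big|\{t:\ 1\le t\le\ell,\ 1\le t-h\le\ell,\ a_t=b_{t-h}\}\big|.$$
For $h=0$ this is the Hamming distance.

**Lemma 5.** *Let $v,v'$ be windows of a uniformly random string, where $v'$ starts $h$ positions after $v$ and $h$ is any integer. If $a,b$ are fixed and $\mathrm{mis}_h(a,b)>\alpha\ell$, then*
$$\Pr[v\text{ is close to }a\text{ and }v'\text{ is close to }b]\le e^{-(\rho+10\kappa)\ell}.$$

*Proof.* Let $S$ count the matches of $v$ with $a$ plus the matches of $v'$ with $b$. Then $\mathbb E z^{S/2}$ factors over the random letters. A letter compared with two equal targets contributes $M$. A letter compared with two different targets contributes $2M_1-1\le M_1^2$. A letter compared with one target contributes $M_1$. With $m=\mathrm{mis}_h(a,b)$, this gives $\mathbb Ez^{S/2}\le M^{\ell-m}M_1^{2m}$.

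The event in question forces $S/2\ge(1-\theta)\ell$. Since $z^{-(1-\theta)}M=e^{-I(\theta)}$, Markov's inequality bounds its probability by $e^{-\ell I(\theta)}(M_1^2/M)^m\le e^{-\ell J(\theta)}$. □

*Proof of Lemma 4(i),(ii).* A background window is uniform and independent of all other sequences. There are at most $e^{(\rho+o(1))\ell}$ background windows and $e^{o(\ell)}$ site windows. Thus (i) follows from (1). By (4), whp distinct site windows have cost greater than $\alpha\ell$, so (ii) follows from Lemma 5 with $h=0$. □

### 5.2 Blocks

Choose a *phase*, meaning a residue modulo $\ell^2$. Cut each sequence after every position with that residue, and delete the sites. The pieces that contain a window are the *blocks*. For a given phase there are at most $pN$ blocks, and they are independent uniform strings of length at most $\ell^2$. A background window is *broken* if it lies in no block. Each one is broken for at most a $1/\ell$ fraction of the phases.

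The strength of two distinct blocks is the greatest strength of a window of one with a window of the other. The blocks are *close* if they contain a close pair of windows, one from each. They are *twins* if they contain windows $a$ and $b$, respectively, with $\mathrm{mis}_h(a,b)\le\alpha\ell$ for some $h$.

Consider a list of distinct blocks of the same phase. A block in the list is *pinned* if either of the following holds:

* it is a twin of an earlier block;
* it contains windows $v,v'$, with $v'$ starting $h$ positions after $v$, that are close to windows $a,b$ of earlier blocks with $\mathrm{mis}_h(a,b)>\alpha\ell$.

In particular, a block is pinned if it is close to two distinct earlier blocks that are not twins.

The *surplus* of the first block is $-\rho$. The surplus of a later block is its greatest strength with an earlier block, minus $\rho$. If the block is pinned and this number is less than $10\kappa$, its surplus is $10\kappa$ instead.

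**Lemma 6.** *Fix an integer $k_0>K$. Whp the following hold for every phase.*

*(a) Every list of at most $k_0$ distinct blocks has total surplus less than $\kappa$.*

*(b) Every block has fewer than $K$ twins.*

*(c) For every block $C$, fewer than $K$ other blocks contain a window that is close to two distinct windows of $C$.*

*(d) In every nonempty set of at most $k_0$ blocks, some block is close to fewer than $D$ of the others.*

*Proof.* Fix a list of length $k\le k_0$. Let $Z_i\in[0,\ln q]$ be $\rho$ plus the surplus of its $i$th block, and condition on the earlier blocks.

For fixed $a$ and $h$ and a uniform window $b$, the misfit stochastically dominates a binomial variable with parameters $\ell$ and $\nu$. It is therefore at most $\alpha\ell$ with probability at most $e^{-\ell I(\alpha)}$, and only $|h|<\ell$ can qualify. With Lemma 5, this shows that the block is pinned with probability at most $\ell^{O(1)}e^{-(\rho+10\kappa)\ell}$. Using (1) as well, we get $\Pr[Z_i\ge t]\le\ell^{O(1)}e^{-t\ell}$ for all $t\ge0$.

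Hence the conditional expectation of $e^{\ell Z_i}$ is $\ell^{O(1)}$, and
$$\Pr\Big[\sum_iZ_i\ge k\rho+\kappa\Big]\le\ell^{O(1)}e^{-(k\rho+\kappa)\ell}.$$
There are at most $\ell^2(pN)^k\le e^{(k\rho+o(1))\ell}$ choices of phase and list. This proves (a).

A block followed by $K$ pinned blocks would have total surplus at least $10\kappa K-\rho>\kappa$. This proves (b).

The same observation proves (c), provided distinct windows in one block have cost greater than $\alpha\ell$. The cost of two such windows is binomial with parameters $\ell$ and $\nu$, even if they overlap, as one sees by revealing letters from left to right. There are at most $pN\ell^2$ such pairs over all phases, and $I(\alpha)\ge\rho+10\kappa$. So the proviso holds whp.

For (d), suppose every block of the set is close to at least $D$ others, and list the set in random order. By (b), a block that is close to $K+1$ earlier blocks is close to two that are not twins, so it is pinned. Each block is therefore unpinned with probability at most $(K+1)/(D+1)\le1/K$. Its expected surplus is at least $10\kappa-(\rho+10\kappa)/K\ge9\kappa$. Some order then violates (a). □

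*Proof of Lemma 4(iii).* For $\ell>p_0$, some phase breaks none of the $k$ windows. They then lie in distinct blocks. Apply Lemma 6(d) repeatedly, with $k_0\ge p_0$, removing one block each time. □

### 5.3 Neighborhoods of strong pairs

It suffices to prove Lemma 4(iv) with $3\xi$ in place of $\xi$, for $\xi\le\kappa$. Fix an integer $T\ge1$ with $2^{-T}\ln q\le\xi$. Assume Lemma 4(i),(ii), and assume Lemma 6 with
$$k_0\ge1+(T+2)\lceil2\ln q/\xi\rceil.$$
The rest of the argument is deterministic.

Fix a phase and a number $s\in[\xi,\ln q]$, and put $\tau_t=2^{-t}s/K$. Note that $\tau_0\le\kappa$. Let $B_0$ be the set of blocks that have strength at least $\rho+s$ with some other block. For $0\le t<T$, let $E_t$ be the set of pairs of blocks that have strength at least $\rho-\tau_t$ and a member in $B_t$. Let $B_{t+1}$ consist of $B_t$ and all members of pairs in $E_t$. All pairs in $E=\bigcup_tE_t$ are close.

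**Lemma 7.** *The graph $(B_T,E)$ has an orientation with all outdegrees at most $D+K$.*

The point is that this bound does not depend on $s$, $\xi$ or $T$.

*Proof.* Give each block a *parent*. For a block in $B_0$, choose a block with which it has strength at least $\rho+s$; this parent also lies in $B_0$. For a block in $B_{t+1}\setminus B_t$, choose an $E_t$-neighbor in $B_t$.

A block $C$ *inherits* the edge $\{C,A\}$ if $A$ is its parent or a twin of its parent. By Lemma 6(b), each block inherits at most $K$ edges. Orient each inherited edge away from a block that inherits it, and let $E'$ be the set of remaining edges.

We claim that each component of $E'$ has at most $k_0$ blocks. Given this, Lemma 6(d) lets us remove blocks of degree less than $D$ one at a time, orienting their remaining edges outward. That completes the orientation.

To prove the claim, start a list with one block of the component. While part of the component is unlisted, choose an edge $\{C_{-1},C_0\}\in E'$ with $C_{-1}$ listed and $C_0$ unlisted. Follow parents $C_0,C_1,\dots,C_j$ until $C_j\in B_0$ for the first time, and let $C_{j+1}$ be the parent of $C_j$. The blocks $C_0,\dots,C_{j+1}$ are distinct, and $j\le T$.

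The parent edges up to $C_j$ come from sets $E_t$ with distinct indices $t$. Hence the strengths along $C_{-1},C_0,\dots,C_j$ fall short of $\rho$ by at most $\tau_0+\sum_t\tau_t\le3\tau_0$ in total. We extend the list according to one of two cases.

1. *None of $C_0,\dots,C_{j+1}$ is listed.* Append them all, in order. The last has surplus at least $s$, so the added surplus is at least $s-3\tau_0\ge s/2$.

2. *The first listed one is $C_{i+1}$.* Then $C_i$ is close to both $C_{i-1}$ and $C_{i+1}$. These two blocks are distinct: for $i\ge1$ only one is listed, and for $i=0$ the edge $\{C_{-1},C_0\}$ is not inherited.
   * If they are not twins, append $C_0,\dots,C_i$.
   * If they are twins, then $i\ge1$, again because that edge is not inherited. Append $C_0,\dots,C_{i-1}$.

   Either way the last block appended is pinned, so the added surplus is at least $10\kappa-3\tau_0\ge7\kappa$.

Each round adds at most $T+2$ blocks and at least $\xi/2$ surplus. After $\lceil2\ln q/\xi\rceil$ rounds, the list would have at most $k_0$ blocks and total surplus at least $\ln q-\rho>\kappa$, contrary to Lemma 6(a). So the process stops earlier, with the whole component in a list of at most $k_0$ blocks. □

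### 5.4 Paying for strong arcs

*Proof of Lemma 4(iv).* Fix a flow, and consider only arcs with tail in $U$. Let $F=(p-1)\sum_{u\in U}X_u$ be their mass. Let $\Gamma(s)$ be the mass of those with strength at least $\rho+s$, and let $L(\tau)$ be the mass of those with strength less than $\rho-\tau$. Then
$$\sum_{u\in U}\sum_vf(u,v)\,(r(u,v)-\rho)=\int_0^\infty\Gamma(s)\,ds-\int_0^\infty L(\tau)\,d\tau.\tag{6}$$

By averaging, there is a phase for which the arcs with a broken end have mass at most $2F/\ell$. Use this phase, fix $s\in[\xi,\ln q]$, and form the sets $B_t$. Write $X(C)$ for the total weight of the windows in block $C$, and put $m_t=\sum_{C\in B_t}X(C)$.

For $t<T$, the arcs leaving windows of blocks in $B_t$ have mass $(p-1)m_t$. Assign each of them to the first class below that contains it.

1. *Arcs of strength less than $\rho-\tau_t$.* Their mass is at most $L(\tau_t)$. All arcs in later classes are close.
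2. *Arcs with a broken head.* Their mass is at most $2F/\ell$.
3. *Arcs whose head is a site window.* By Lemma 4(ii), their mass is at most $m_t$.
4. *Arcs from a block $C$ into a block containing a window close to two windows of $C$.* Each block lies in one sequence, so Lemma 6(c) bounds their mass by $(K-1)m_t$.
5. *All other arcs.* Each goes from a block $C$ to a block $C'$ with $\{C,C'\}\in E_t$.

For a given ordered pair $(C,C')$, the arcs in class 5 have mass at most $X(C)$. They also have mass at most $X(C')$, because each $v\in C'$ is the head of at most one of them and $f(u,v)\le X_v$. Charge both directions of each edge to its tail in the orientation of Lemma 7. This bounds the mass of class 5 by $2(D+K)m_{t+1}$. Since $m_t\le m_{t+1}$, we obtain
$$(p-1)m_t\le Hm_{t+1}+L(\tau_t)+2F/\ell.\tag{7}$$

By Lemma 4(i), an arc counted by $\Gamma(s)$ has a background head. Unless one of its ends is broken, both ends lie in blocks of $B_0$. The bounds for classes 4 and 5, now charged entirely within $B_0$, give
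$$\Gamma(s)\le Hm_0+2F/\ell.\tag{8}$$

Put $\lambda=H/(p-1)$, so that $\lambda\le1/(K+2)$. Substitute (7) into (8) repeatedly, and use $Hm_T\le F$. This yields
$$\Gamma(s)\le\sum_{t<T}\lambda^{t+1}L(2^{-t}s/K)+(2^{-T}+4/\ell)F.$$
Now integrate over $s\in[\xi,\ln q]$. The $t$th term contributes at most $\lambda^{t+1}2^tK\int_0^\infty L$, and
$$\sum_{t\ge0}\lambda^{t+1}2^tK=\frac{K\lambda}{1-2\lambda}\le1.$$
Also $\Gamma(s)\le F$ for $s<\xi$, and $\Gamma(s)=0$ for $s>\ln q$. Hence (6) is at most $\xi F+(2^{-T}+4/\ell)F\ln q$, which is at most $3\xi F$ for large $\ell$. □

## 6 Necessity of the Added Constraints

LP3 adds two families to the relaxation of IP2. We now show that neither can be dropped, even if very many other Hall constraints are supplied instead.

**Theorem 2.** *Fix $p\ge3$. There is $\varepsilon_p=\Omega(p^{-2})$, with implied constant depending only on $q$ and $\eta$, with the following property. If $(\ln N)/\ell\to\rho\in(R-\varepsilon_p,R)$, then for some $\beta>0$, whp each of the following programs has value at most $W^*-\beta\ell$:*

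*(i) program (2) with all forward and backward Hall constraints for $|Q|\le e^{\beta\ell}$;*

*(ii) program (2) with the balance equations, all forward Hall constraints for $|Q|\le e^{\beta\ell}$, and the backward Hall constraints in which $Q$ consists of all bins of one window toward one sequence.*

Program (ii) implies both constraint classes of [11, Sect. 5.2], in both directions. For fixed $p\ge p_0$ and $\rho$ in this range, Theorem 1(a) shows that LP1, LP2 and LP3 all have value $W^*$. Thus the backward constraints cannot simply be summed over the bins of a window.

*Proof.* Choose $\mu_1\in(0,\mu)$ with $I(\mu_1)\le3R/2$. Since $\delta$ is Lipschitz on $[0.9R,R]$, we can choose $\varepsilon_p\le R/10$ of order $p^{-2}$ with
$$\binom p2\big(\delta(R-\varepsilon_p)-\mu\big)\le\frac{\mu-\mu_1}4 .$$
Apply Lemma 3 with $t=R-\varepsilon_p$ to obtain the selected windows and the numbers $n,c_0,\phi$. Put $c_1=\lceil\mu_1\ell\rceil$.

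*Special pairs.* In each of $V_{p-1}$ and $V_p$, form $g=\lceil e^{R\ell/20}\rceil$ disjoint groups of $\lfloor n/g\rfloor$ selected windows, and match the groups one to one. Within two matched groups, the events $w_{uv}=c_1$ are pairwise independent. Each has probability at least $e^{-3R\ell/2}/(\ell+1)$. Since $n\ge e^{0.9R\ell}$ for large $\ell$, Chebyshev's inequality bounds the probability that some two matched groups contain no such pair by
$$O\big(\ell g^3e^{3R\ell/2}/n^2\big)=o(1).$$
So whp there are $g$ disjoint pairs of cost $c_1$.

Choose any window $h_i\in V_i$ as a *hub* for each $i\le p-2$. A pair has at most $(\ell+1)^{2p-4}$ possible patterns of costs to the hubs. Hence some $k\ge e^{R\ell/30}$ of the pairs share a pattern. Call these pairs and their windows *special*. For $j\in\{p-1,p\}$, all special windows of $V_j$ have the same cost $c_{ij}$ to $h_i$.

*A solution of (i).* We add two partial solutions.

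The first spreads weight uniformly over the selected windows. Its total is $1-1/\ell$ in each of the first $p-2$ sequences and $1/2$ in each of the last two. It uses only bins of cost $c_0$. By Lemma 3(i), each bin that it uses is compatible with bins of total weight at least $\phi/4$. Each bin has weight at most $1/n$. So it satisfies all Hall constraints with $|Q|\le n\phi/4$.

The second gives weight $1/\ell$ to each hub and $1/(2k)$ to each special window. Two hubs use the bins of their mutual cost, and so do the two members of a special pair. The hub $h_i$ and the special windows of $V_j$ use their bins of cost $c_{ij}$ toward each other. This satisfies every forward Hall constraint, and every backward one with $|Q|\le2k/\ell$.

Hall constraints are homogeneous, so the sum is feasible for (i) when $\beta$ is small. Each pair of sequences other than $(p-1,p)$ contributes at most $c_0+1$ to the objective. That pair contributes $(c_0+c_1)/2$. The value is therefore at most
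$$\binom p2(c_0+1)-\frac{c_0-c_1}2\le\binom p2\mu\ell-\frac{\mu-\mu_1}{4}\ell+O(1).$$
Since $W^*=\binom p2\mu\ell+o(\ell)$, this proves (i).

*A solution of (ii).* Modify the second partial solution as follows. For each special $v\in V_j$ and each $i\le p-2$, keep a $2/\ell$ fraction of the weight of $v$ in the bin $(v,i,c_{ij})$. Move the rest to $(v,i,c_0)$, which exists by Lemma 3(i). These variables do not appear in the objective.

For $i\le p-2<j$, both sides now put $1/\ell$ on cost $c_{ij}$ and $1-1/\ell$ on cost $c_0$. The other pairs of sequences were already balanced. The forward constraints still hold, because each hub bin remains compatible with total weight at least $1/\ell$.

Finally, a backward constraint in (ii) has at most $\ell+1$ bins on its left side, so it held before the change. Its left side equals $X_v$, which is unchanged, and its right side contains no modified variable. Thus it still holds. □

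## 7 Conclusions

For long planted motifs in a uniform background and sufficiently many sequences, the tightened cost-aggregating relaxation has a sharp threshold at $N=e^{(I(\mu)+o(1))\ell}$. Below it, the single-bin constraints in both directions and the balance equations do the work of the entire exponential family. Just above it, the entire family leaves a constant-factor integrality gap.

Several questions remain. For $p<p_0$ we have located the threshold exponent only between $(1-1/p)R$ and $R$, and determining it for the small values of $p$ common in practice would be useful. Our analysis does not cover the critical range $(\ln N)/\ell\to R$ or nonuniform backgrounds. It would also be interesting to know whether aggregating triples of windows by their costs gives a compact relaxation with a higher threshold.
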